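# A Partition Criterion for Generic Identifiability of Probabilities from Multiple Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several databases may describe one population, each recording only some variables and each sampled conditionally on others. Jia, Geng and Wang gave a sufficient condition for such databases to identify the joint distribution. For strictly positive distributions of variables with finitely many levels, we give a necessary and sufficient condition for generic identifiability, that is, identifiability outside an algebraic set of measure zero. When the condition fails, no positive distribution is identified. The condition comes from an exact dimension formula, which is a minimum over partitions of the databases. The coarsest optimal partition can be computed in time polynomial in the size of the tables, and it determines which conditional distributions, relative risks and odds ratios are generically identifiable. We also characterize the designs that generically identify the joint distribution for all, and for some, numbers of levels. Under independent sampling within strata, maximum likelihood estimates converge at the root-$n$ rate at every identified positive distribution.

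## 1 Introduction

Studies of one population seldom share their variables or their sampling plans. A case-control study fixes the number of subjects with each disease status. An exposure survey may fix the number in each age group and not record the disease at all. A database of this kind, written $[B|A]$, gives information only on the conditional distribution of its observed variables $B$ given its designed variables $A$. Before combining several databases, one needs to know what they determine together.

Jia, Geng and Wang [7] proposed an elimination algorithm and proved that the joint distribution is identifiable whenever the algorithm removes every variable. Uniqueness under conditional specification is also studied in [3, 5], and a search for identifying formulas is developed in [14]. When each database involves all variables, the problem is one of connectivity, as in biased sampling [16], the theory of full conditionals [13] and recent work on multiple data providers [8]. When there are no designed variables, the number of identified parameters is the dimension of a hierarchical model [6].

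The algorithm of [7] ignores the numbers of levels, and it rejects many designs that identify almost every distribution. The simplest case is well known: $[x|y]$ and $[x]$ determine a two-way table when the rank of the matrix $P(x|y)$ equals the number of levels of $y$. See [12] for such specifications of two-way tables. As in latent structure analysis [1], the appropriate notion here is generic identifiability.

In this paper we characterize generic identifiability for arbitrary databases $[B_1|A_1],\dots,[B_K|A_K]$ and arbitrary finite numbers of levels, assuming positive probabilities. To a group $J$ of databases we attach an explicit integer $\rho(J)$. We prove that a joint distribution on $N$ cells is generically identifiable if and only if

$$\sum_{J\in\Pi}\rho(J)\ \ge\ N-1\qquad\text{for every partition }\Pi\text{ of the databases.}\tag{1}$$

The designs accepted in [7] are exactly those satisfying (1) for all numbers of levels. Relaxing one step of that algorithm gives exactly those satisfying (1) for some numbers of levels. The gain can be large. With 16 binary variables, all two-way margins and one complete database, [7] allows two designed variables in the complete database, while (1) allows seven. For the additional designs our conclusion excludes a null set of distributions, and we show that this is unavoidable.

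Our main tool is a theorem of Lovász [9] on subspaces cut by a generic hyperplane, known as Dilworth truncation; see also [2, 10]. We include a proof of the form we need. Our contribution is to express identifiability in these terms, to reduce the resulting optimization from individual strata to whole databases, and to derive the characterizations above. We know of no earlier combinatorial characterization of generic identifiability for general collections of marginal and conditional tables.

Section 2 fixes the notation. Section 3 treats the joint distribution, and Section 4 treats other parameters. Section 5 concerns maximum likelihood estimation, and Section 6 works through a numerical example.

## 2 Notation and Definitions

Let $V$ be a set of $p$ variables, where $v\in V$ has $d_v$ levels and $2\le d_v<\infty$. For $S\subseteq V$ put

$$d(S)=\prod_{v\in S}d_v,\qquad w(S)=\prod_{v\in S}(d_v-1),$$

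with $d(\emptyset)=w(\emptyset)=1$. We call $w(S)$ the *weight* of $S$. Note that $d(U)=\sum_{S\subseteq U}w(S)$. The full table has $N=d(V)$ cells. Let $\mathcal P$ be the set of all strictly positive distributions on these cells. No further model is imposed.

The databases are $D_k=[B_k|A_k]$ for $k=1,\dots,K$, where $A_k\cap B_k=\emptyset$ and $B_k\ne\emptyset$. Put $V_k=A_k\cup B_k$. For $P\in\mathcal P$ let

$$\mathcal I(P)=\{Q\in\mathcal P:\ Q(B_k|A_k)=P(B_k|A_k)\text{ for all }k\}.$$

**Definition 1.** A parameter is *identified at* $P$ if it is constant on $\mathcal I(P)$. A statement holds for *generic* $P$ if it holds outside the zero set of a polynomial that does not vanish identically on $\mathcal P$. A parameter is *generically identifiable* if it is identified at generic $P$. It is *generically unidentifiable* if it fails to be identified at generic $P$.

The exceptional sets have measure zero, and finitely many generic statements hold simultaneously for generic $P$.

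**Definition 2.** For nonempty $J\subseteq\{1,\dots,K\}$, let

$$A_J=\bigcap_{k\in J}A_k,\qquad \Delta_J=\{S:\ S\subseteq V_k\text{ for some }k\in J\},$$

$$\rho(J)=\sum_{S\in\Delta_J}w(S)-d(A_J).$$

The *cost* of a partition $\Pi$ of $\{1,\dots,K\}$ is $\sum_{J\in\Pi}\rho(J)$. The least cost is denoted by $r$, and a partition of cost $r$ is *optimal*.

Thus $\rho(J)$ is the total weight of the members of $\Delta_J$ that are not contained in $A_J$. It is positive, nondecreasing in $J$ and at most $N-1$. In particular, $r\le N-1$. The number $\rho(\{k\})=d(A_k)(d(B_k)-1)$ counts the free parameters of $P(B_k|A_k)$.

A *table* is any real array $Q$ on the $N$ cells. It acts on functions of the cells by $Q(u)=\sum_xQ(x)u(x)$, and we write $Q^\perp=\{u:Q(u)=0\}$. Let $F_S$ be the space of functions depending only on $x_S$.

A *stratum* is a pair $s=(k,a)$, where $a$ is a value of $A_k$. A database with $A_k=\emptyset$ has one stratum. Let $e_s$ be the indicator of $x_{A_k}=a$, and let $L_s=e_sF_{V_k}$. For a positive table $P$ define

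$$W(P)=\sum_s\,(L_s\cap P^\perp),\qquad T(P)=\{Q:\ Q(u)=0\text{ for all }u\in W(P)\}.$$

With $P$ understood, put $g_s(Q)=Q(e_s)/P(e_s)$.

## 3 Conditions for Generic Identifiability of the Joint Distribution

We begin with four lemmas. We then give an algorithm and an example, followed by the main theorem.

**Lemma 1.** *Let $P\in\mathcal P$. A table $Q$ belongs to $T(P)$ if and only if $Q=g_s(Q)P$ on $L_s$ for every $s$. Moreover, $\mathcal I(P)=T(P)\cap\mathcal P$, and this is a convex set of dimension $N-1-\dim W(P)$.*

*Proof.* A linear form on $L_s$ vanishes on the hyperplane $L_s\cap P^\perp$ exactly when it is a multiple of $P$ on $L_s$. Evaluation at $e_s$ shows that the multiple is $g_s(Q)$.

For $s=(k,a)$, the space $L_s$ is spanned by the indicators of the cells $(a,b)$ of the $V_k$-margin. So for $Q\in\mathcal P$, proportionality on $L_s$ means that $Q(b|a)=P(b|a)$ for all $b$.

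Finally, $T(P)$ has dimension $N-\dim W(P)$ and contains the positive table $P$. Normalization removes one dimension. ∎

The next lemma is Lovász's theorem [9], together with the uniqueness of the coarsest minimizing partition, for which see [10]. A proof by perturbing the hyperplane also appears in [2].

The lemma applies to any finite family of subspaces $L_s$, each containing a nonnegative function $e_s\ne0$. The definitions of $W$, $T$ and $g_s$, and the first assertion of Lemma 1, remain valid for such a family. For a set $C$ of indices put $L_C=\sum_{s\in C}L_s$. Give a partition $\Gamma$ of the indices the cost $\sum_{C\in\Gamma}(\dim L_C-1)$.

**Lemma 2.** *There is a partition $\Gamma^*$ of the indices with the following properties.*

*(a) It has the least cost, and every partition of least cost refines it.*

*(b) For every $P\in\mathcal P$, $\dim W(P)$ is at most the cost of $\Gamma^*$. Equality holds for generic $P$.*

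*(c) For generic $P$, two indices $s,s'$ lie in the same class of $\Gamma^*$ if and only if $g_s=g_{s'}$ on $T(P)$.*

*Proof.* We work with positive tables $R$, without normalization. The space $L_s\cap R^\perp$ is spanned by the functions $R(e_s)u-R(u)e_s$, where $u$ runs through a basis of $L_s$. Put

$$z_{ss'}(R)=R(e_{s'})e_s-R(e_s)e_{s'}.$$

The dimensions of $W(R)$ and of the spaces $W(R)+\mathbb Rz_{ss'}(R)$ are ranks of matrices whose entries are linear in $R$. Call $R$ *regular* if all these ranks take their largest values. Regular tables form an open set. The other positive tables are zeros of a nonzero homogeneous polynomial, namely a product of minors. Hence generic $P\in\mathcal P$ is regular.

Whether $z_{ss'}(R)\in W(R)$ does not depend on the choice of regular $R$. This membership says that $g_s=g_{s'}$ on $T(R)$, so it defines an equivalence relation. Let $\Gamma^*$ be the set of its classes. Then (c) holds.

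Write $g_C$ for the common linear form of a class $C$. If $R$ is regular, each $Q\in T(R)$ equals $g_C(Q)R$ on $L_C$, and therefore vanishes on $L_C\cap R^\perp$. Consequently

$$W(R)=\sum_{C\in\Gamma^*}(L_C\cap R^\perp)\qquad\text{for regular }R.\tag{2}$$

We show that this sum is direct. Fix a regular $P$, and let $\Omega$ be the space of tuples $(u_C)$ with $u_C\in L_C\cap P^\perp$ and $\sum_Cu_C=0$. Take $(u_C)\in\Omega$ and any table $H$. For small $\varepsilon$, the table $R_\varepsilon=P+\varepsilon H$ is regular. Let $e_C$ be one of the $e_s$ with $s\in C$, and define

$$\pi_C^\varepsilon(y)=y-\frac{R_\varepsilon(y)}{R_\varepsilon(e_C)}\,e_C .$$

This projects $L_C$ onto $L_C\cap R_\varepsilon^\perp$.

The linear map $(y_C)\mapsto\sum_C\pi^\varepsilon_C(y_C)$ is smooth in $\varepsilon$, and it has constant rank by (2). Its kernel therefore contains a smooth curve $(y_C(\varepsilon))$ with $y_C(0)=u_C$. The functions $u_C(\varepsilon)=\pi_C^\varepsilon(y_C(\varepsilon))\in L_C$ satisfy

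$$u_C(0)=u_C,\qquad \sum_Cu_C(\varepsilon)=0,\qquad R_\varepsilon(u_C(\varepsilon))=0.$$

Their derivatives $\dot u_C\in L_C$ at $0$ thus satisfy $\sum_C\dot u_C=0$ and $P(\dot u_C)=-H(u_C)$. For any $Q\in T(P)$ we obtain

$$0=\sum_CQ(\dot u_C)=\sum_Cg_C(Q)P(\dot u_C)=-H\Big(\sum_Cg_C(Q)u_C\Big).$$

Since $H$ is arbitrary, $(g_C(Q)u_C)\in\Omega$. By iteration, $(f(g_C(Q))u_C)\in\Omega$ for every polynomial $f$.

The $g_C$ are distinct linear forms on $T(P)$, so we can choose $Q$ at which their values are distinct. Take $f$ equal to $1$ at one of these values and to $0$ at the others. This gives $u_C=0$ for each $C$. Hence (2) is direct, and $\dim W(P)$ equals the cost of $\Gamma^*$.

For any partition $\Gamma$ and any positive $R$,

$$\dim W(R)\le\sum_{C\in\Gamma}\dim\sum_{s\in C}(L_s\cap R^\perp)\le\sum_{C\in\Gamma}(\dim L_C-1).$$

This proves (b) and shows that $\Gamma^*$ has the least cost. If $\Gamma$ also has the least cost and $R$ is regular, both inequalities are equalities. Then $L_C\cap R^\perp\subseteq W(R)$ for each $C\in\Gamma$. In particular, $z_{ss'}(R)\in W(R)$ for $s,s'\in C$, so $\Gamma$ refines $\Gamma^*$. ∎

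We now return to the strata of the databases. For a value $c$ of $A_J$, let $C(J,c)$ be the set of strata $(k,a)$ such that $k\in J$ and $a$ agrees with $c$ on $A_J$. Write $L_{J,c}=L_{C(J,c)}$. A partition $\Pi$ of the databases induces a partition $\Gamma(\Pi)$ of the strata, whose classes are all the sets $C(J,c)$ with $J\in\Pi$.

**Lemma 3.** *The partitions $\Pi$ and $\Gamma(\Pi)$ have the same cost. There is a partition $\Pi^*$ of the databases with $\Gamma^*=\Gamma(\Pi^*)$. It is optimal, and every optimal partition refines it.*

*Proof.* Choose a reference level for each variable. Consider the products $\prod_{v\in S}\mathbf 1\{x_v=i_v\}$ in which no $i_v$ is a reference level. Those with $S\subseteq U$ form a basis of $F_U$. Hence the space $F=\sum_{k\in J}F_{V_k}$ has dimension $\sum_{S\in\Delta_J}w(S)$.

We have $L_{J,c}=\mathbf 1\{x_{A_J}=c\}F$. Since $A_J\subseteq V_k$ for all $k\in J$, the space $F$ is the direct sum of these $d(A_J)$ subspaces. Thus $\sum_c(\dim L_{J,c}-1)=\rho(J)$, which proves the first assertion.

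Let $G$ be the group that permutes the levels of each variable separately. It acts on the strata and preserves costs. Lemma 2(a) determines $\Gamma^*$ uniquely, so $G$ permutes the classes of $\Gamma^*$.

For a class $C$, let $J(C)$ be the set of databases having a stratum in $C$. The group $G$ is transitive on the strata of each database. So if $J(C)$ and $J(C')$ meet, some element of $G$ carries $C$ to $C'$, and then $J(C)=J(C')$. The distinct sets $J(C)$ therefore form a partition $\Pi^*$ of the databases.

Fix a class $C$ and put $J=J(C)$. Split $C$ according to the value that its strata give to $A_J$, and suppose that there are $m$ nonempty parts. The spaces belonging to different parts have disjoint supports, so the parts have total cost $\dim L_C-m$. Minimality forces $m=1$. Thus $C\subseteq C(J,c)$ for some $c$.

If $v\notin A_J$, then $C$ contains a stratum $(k,a)$ with $v\notin A_k$. Every permutation of the levels of $v$ fixes this stratum, and hence maps $C$ to itself. For each database in $J$, the group generated by these permutations, over all $v\notin A_J$, is transitive on its strata in $C(J,c)$. It follows that $C=C(J,c)$. Applying $G$ shows that every value of $c$ occurs, so $\Gamma^*=\Gamma(\Pi^*)$.

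The equality of costs now shows that $\Pi^*$ is optimal. If $\Pi$ is optimal, then $\Gamma(\Pi)$ refines $\Gamma^*$, and so $\Pi$ refines $\Pi^*$. ∎

Call a nonempty set $J$ of databases *tight* if no partition of $J$ has cost less than $\rho(J)$. The next lemma corresponds to the monotonicity property in [10].

**Lemma 4.** *The blocks of $\Pi^*$ are exactly the maximal tight sets.*

*Proof.* Every block is tight, since otherwise splitting it would lower the cost.

Conversely, let $J$ be tight. For the databases in $J$ alone, the coarsest optimal partition is $\{J\}$. Fix a value $c$ of $A_J$ and a generic $P$. By Lemmas 2(c) and 3, the forms $g_s$ with $s\in C(J,c)$ agree on the space $T(P)$ of this subcollection. That space contains the space $T(P)$ of the whole collection. So $C(J,c)$ lies in one class of $\Gamma^*$, and $J$ lies in one block of $\Pi^*$. ∎

We compute $\Pi^*$ by adding one database at a time. Minimization over partitions of this type is known to reduce to submodular minimization [4, 10]. For our function $\rho$, each step is a selection problem in the sense of Rhys [11] and needs only one minimum cut.

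**Algorithm:** Compute $\Pi^*$ and $r$.

1. Start with $\Pi=\{\{1\}\}$. Carry out Steps 2–4 for $t=2,\dots,K$.
2. For each $J\in\Pi$ form
$$E_t(J)=\{S\in\Delta_J:S\not\subseteq V_t\}\ \cup\ \{S\subseteq A_t:S\not\subseteq A_J\}.$$
3. Build a network with an arc of capacity $\rho(J)$ from the source to each $J\in\Pi$, an arc of infinite capacity from $J$ to each $S\in E_t(J)$, and an arc of capacity $w(S)$ from each such $S$ to the sink. Find the minimum cut with the largest source side.
4. Form one block from $t$ and all blocks on the source side. Keep the other blocks.
5. Return $\Pi$ and its cost.

**Example 1.** Let $D_1=[x|y,z]$, $D_2=[x|z]$ and $D_3=[x]$, with $(d_x,d_y,d_z)=(3,2,4)$. The databases have $16+8+2=26$ free parameters, and $N-1=23$.

At $t=2$, the sets in $E_2(\{1\})$ have total weight $12$. This is less than $\rho(\{1\})=16$, so the first two databases are merged. At $t=3$, the sets in $E_3(\{1,2\})$ have total weight $21$. This exceeds $\rho(\{1,2\})=20$, so there is no merger. The result is $\{\{1,2\},\{3\}\}$, with cost $22$. By the theorem below, no positive distribution is identified, despite the surplus of parameters.

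**Theorem 1.** *For any databases and any finite numbers of levels, the following hold.*

*(a) For every $P\in\mathcal P$ we have $\dim\mathcal I(P)\ge N-1-r$. For generic $P$,*

$$\dim\mathcal I(P)=N-1-\min_\Pi\sum_{J\in\Pi}\Big(\sum_{S\in\Delta_J}w(S)-d(A_J)\Big).$$

*(b) The joint distribution is generically identifiable if and only if (1) holds. If (1) fails, it is identified at no $P\in\mathcal P$.*

*(c) The algorithm returns $\Pi^*$ and $r$. It uses $K-1$ minimum cuts in networks with at most $K+2+\sum_k2^{|V_k|}$ nodes.*

*Proof.* By Lemma 3, the cost of $\Gamma^*$ is $r$. Lemmas 1 and 2(b) then give (a). A nonempty convex set is a point exactly when its dimension is zero. Since $r\le N-1$, this gives (b).

For (c), let $\Pi_t$ be the coarsest optimal partition of the first $t$ databases. Suppose that the algorithm has found $\Pi_{t-1}$. By Lemma 4, a block of $\Pi_t$ that does not contain $t$ is a block of $\Pi_{t-1}$. So $\Pi_t$ arises by merging $t$ with some subfamily of $\Pi_{t-1}$.

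Consider any subfamily $\mathcal H\subseteq\Pi_{t-1}$, and let $E(\mathcal H)=\bigcup_{J\in\mathcal H}E_t(J)$. When its blocks are merged with $\{t\}$, the sets of the first kind in Step 2 are those added to $\Delta_{\{t\}}$. The sets of the second kind are the subsets of $A_t$ that cease to lie in the common designed set. No set is of both kinds. The resulting partition therefore has cost

$$\rho(\{t\})+\sum_{S\in E(\mathcal H)}w(S)+\sum_{J\in\Pi_{t-1}\setminus\mathcal H}\rho(J).$$

Apart from the constant $\rho(\{t\})$, this is the least capacity of a cut whose source side contains exactly the blocks in $\mathcal H$. Hence minimum cuts correspond to the optimal partitions of this form. These include $\Pi_t$, and all of them refine $\Pi_t$. The largest source side therefore gives $\Pi_t$. Every node $S$ is a subset of some $V_k$, which gives the bound on the size of the network. ∎

Since $2^{|V_k|}\le d(V_k)$, the running time is polynomial in the total number of cells of the $K$ tables. The numbers of levels enter only through the capacities.

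The partition into single databases gives the ordinary parameter count. The other partitions account for redundancy among databases. In Example 1 with arbitrary levels, $\{\{1,2\},\{3\}\}$ requires $d_x\ge d_z$, and $\{\{1\},\{2,3\}\}$ requires $d_x\ge d_y$. The finest partition requires $(d_x-d_y)d_z+d_x-d_z\ge0$, and the remaining two impose nothing. So that design generically identifies the joint distribution exactly when $d_x\ge\max(d_y,d_z)$.

**Corollary 1.** *Let $K\ge2$ and $D_1=[V\setminus A\,|A]$, and suppose that the databases in $J=\{2,\dots,K\}$ have no designed variables. The joint distribution is generically identifiable if and only if $\sum_{S\in\Delta_J}w(S)\ge d(A)$.*

*Proof.* Every partition of $J$ counts the weight of each nonempty member of $\Delta_J$ at least once, so $J$ is tight. By Lemma 4, $\Pi^*$ has one block or equals $\{\{1\},J\}$. The two costs are $N-1$ and $N-d(A)+\sum_{S\in\Delta_J}w(S)-1$. Now apply Theorem 1. ∎

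We next determine how the answer depends on the levels. Consider two elimination tests. Both start with $M=V$ and repeatedly replace $M$ by $M\cap A_k$, using a database with $M\not\subseteq A_k$.

- The *strict test* may use $D_k$ only if $M\subseteq V_k$. This is the algorithm of [7].
- The *relaxed test* may use $D_k$ whenever $V_k$ is not a proper subset of $M$.

A run *succeeds* if it reaches $M=\emptyset$. It *stalls* if $M\ne\emptyset$ and no step is available.

**Theorem 2.** *Fix the sets $A_k$ and $B_k$.*

*(a) The joint distribution is generically identifiable for all numbers of levels if and only if the strict test succeeds.*

*(b) It is generically identifiable for some numbers of levels if and only if the relaxed test succeeds.*

*The success of either test does not depend on the choices made during the run.*

*Proof.* We show that any successful run implies the stated property and that any stalled run refutes it. This also proves the last assertion.

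Take a successful run $V=M_0\supsetneq\dots\supsetneq M_m=\emptyset$, with $M_i=M_{i-1}\cap A_{k_i}$. In either test, $V_{k_1}=V$. For a strict run take any levels. For a relaxed run choose, for $i=m,\dots,1$ in turn,

$$d_v\ge\max\{2,d(M_i)\}\qquad(v\in M_{i-1}\setminus M_i).$$

With this choice, $d_v\ge d(M_i)$ whenever $v\notin M_i$.

Let $J$ be the block of $\Pi^*$ containing $k_1$, so that $\rho(J)=N-d(A_J)$. Suppose that some $k_i$ lies outside $J$. Take the least such $i$, write $k=k_i$, and let $J'$ be its block. Then $A_J\subseteq M_{i-1}$. Merging $J$ and $J'$ changes the cost by $\eta-\rho(J')$, where

$$\eta=d(A_J)-d(A_J\cap A_{J'}).$$

This $\eta$ is the total weight of the subsets of $A_J$ not contained in $A_{J'}$. If $M_{i-1}\subseteq V_k$, all these subsets belong to $\Delta_{J'}$, so $\eta\le\rho(J')$. Otherwise the run is relaxed and $V_k$ contains some $v\notin M_{i-1}$. Then

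$$\rho(J')\ge d(A_k)(d(B_k)-1)\ge d_v-1\ge d(M_{i-1})-1\ge\eta.$$

In both cases the merged partition is optimal and does not refine $\Pi^*$, contrary to Lemma 3. Hence all $k_i$ lie in $J$. Thus $A_J=\emptyset$ and $r\ge\rho(J)=N-1$, which is (1).

Now let a run stall at $M$. Partition the databases into $J_1=\{k:M\subseteq A_k\}$ and its complement $J_2$. An empty part is omitted and contributes zero. We have $\rho(J_1)\le N-d(M)$.

In the strict test, $M\not\subseteq V_k$ for every $k\in J_2$. Give the variables in $M$ exactly $\ell$ levels and the others two. Then

$$r\le N-\ell^{|M|}+K2^p\ell^{|M|-1},$$

which is less than $N-1$ for large $\ell$.

In the relaxed test, $V_k\subsetneq M$ for every $k\in J_2$. Hence $\rho(J_2)\le d(M)-w(M)-1$. This gives $r\le N-1-w(M)<N-1$ for all numbers of levels. ∎

**Example 2.** In Corollary 1, let all variables be binary and let the databases in $J$ be all the $m$-way margins, where $1\le m<p$. The strict test succeeds exactly when $|A|\le m$. Generic identifiability holds exactly when

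$$2^{|A|}\le\sum_{i=0}^m\binom pi.$$

For $p=16$ and $m=2$ the right side is $137$, so seven designed variables are allowed.

**Remark.** The word "generic" cannot be removed for any design rejected by the strict test. Suppose that the test stalls at $M$. Let $h(x)=\prod_{v\in M}h_v(x_v)$, where each $h_v$ is nonzero and sums to zero. For small $\varepsilon\neq0$, the distribution $(1+\varepsilon h)/N$ is positive and not uniform. Its $V_k$-margin is uniform if $M\not\subseteq V_k$, and its conditional distribution of $B_k$ given $A_k$ is uniform if $M\subseteq A_k$. These cases cover all $k$, so the uniform distribution is not identified.

## 4 Conditions for Generic Identifiability of Other Parameters

When (1) fails, the parameters of interest may still be identifiable, and the same partition $\Pi^*$ decides this. In this section, $L_{J,c}$ always refers to a block $J\in\Pi^*$. By Lemmas 1–3, for generic $P$ each $Q\in T(P)$ satisfies

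$$Q=g_{J,c}(Q)\,P\quad\text{on }L_{J,c},\tag{3}$$

where the $g_{J,c}$ are distinct linear forms on $T(P)$. A nonnegative function $u\neq0$ lies in at most one $L_{J,c}$, because membership forces $g_{J,c}(Q)=Q(u)/P(u)$.

**Lemma 5.** *Let $u_1,u_2$ be linearly independent nonnegative functions, and suppose that no $L_{J,c}$ contains both. For generic $P$, the forms $Q\mapsto Q(u_1)$ and $Q\mapsto Q(u_2)$ are not proportional on $T(P)$.*

*Proof.* Adjoin $L_0=\operatorname{span}(u_1,u_2)$ to the family $(L_s)$, and take $P$ generic for both families in Lemma 2. Suppose that the forms are proportional. Then $P(u_2)u_1-P(u_1)u_2$ belongs to $W(P)$. This function spans $L_0\cap P^\perp$, so the enlarged family also has least cost $r$.

Take a partition of the enlarged family with cost $r$, and delete the index $0$ from its class $C$. The cost cannot fall below $r$. Hence $C\ne\{0\}$ and $L_0\subseteq L_{C\setminus\{0\}}$. The remaining partition has cost $r$, so it refines $\Gamma^*$. Thus $L_0$ lies in some $L_{J,c}$, a contradiction. ∎

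A *ratio parameter* is a function

$$\theta(P)=\prod_{i=1}^mP(u_i)^{\alpha_i},$$

where the $u_i$ are nonzero, nonnegative and pairwise nonproportional, and the $\alpha_i$ are nonzero integers with sum zero. The constant function is allowed among the $u_i$. After cancelling repeated factors, probabilities and conditional probabilities of events, relative risks and odds ratios have this form whenever they are positive and finite.

**Theorem 3.** *(a) Let $A$ and $B$ be disjoint subsets of $V$, with $B\ne\emptyset$. Then $P(B|A)$ is generically identifiable if and only if there are $J\in\Pi^*$ and $k\in J$ such that*

$$A_J\subseteq A\qquad\text{and}\qquad A\cup B\subseteq V_k.$$

*(b) A ratio parameter is generically identifiable if and only if its factors can be divided into groups such that, within each group, the exponents sum to zero and the functions lie in one space $L_{J,c}$.*

*In both parts, the parameter is generically unidentifiable when the condition fails.*

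*Proof.* (a) Under the stated condition, the indicators of $\{x_A=a,\ x_B=b\}$ and $\{x_A=a\}$ lie in one $L_{J,c}$. By (3), the ratio of their probabilities is identified at generic $P$.

Conversely, adjoin the database $D_0=[B|A]$, and take $P$ generic for both collections in Theorem 1(a). If $P(B|A)$ is identified at $P$, then $\mathcal I(P)$ is unchanged, and hence so is $r$.

Delete $0$ from an optimal partition of the enlarged collection. The cost cannot fall below $r$. Since $\rho(\{0\})>0$, the block of $0$ has the form $J'\cup\{0\}$ with $J'\neq\emptyset$, and $\rho(J'\cup\{0\})=\rho(J')$. All weights are positive, so this equality forces $A\cup B\in\Delta_{J'}$ and $A_{J'}\subseteq A$. The remaining partition is optimal. Therefore $J'$ lies in a block $J\in\Pi^*$, and this block satisfies the condition.

(b) Sufficiency follows from (3), because the multiplier $g_{J,c}(Q)$ cancels within each group.

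Conversely, take $P$ generic for Lemma 5 and all pairs $u_i,u_j$ to which it applies. Suppose that $\theta$ is identified at $P$. As $\theta$ is homogeneous of degree zero,

$$\prod_{\alpha_i>0}Q(u_i)^{\alpha_i}=\theta(P)\prod_{\alpha_i<0}Q(u_i)^{-\alpha_i}$$

for all positive tables $Q\in T(P)$. These form a nonempty open subset of $T(P)$, so the equation is an identity of polynomials on $T(P)$.

Group the nonzero linear forms $Q(u_i)$ by proportionality. By unique factorization, the exponents in each group sum to zero. In particular, each group has at least two members. By Lemma 5, any two of its functions lie in a common $L_{J,c}$. Each function lies in at most one such space, so the whole group lies in the same one. ∎

In Example 1, the block $J=\{1,2\}$ has $A_J=\{z\}$. Thus $P(x,y|z)$ is generically identifiable, although $y$ appears only as a designed variable. The margin $P(z)$ is generically unidentifiable.

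## 5 Maximum Likelihood Estimation of Probabilities

Identification at $P$ is enough for estimation at the usual rate, also in the designs rejected by the strict test. Suppose that each stratum $s=(k,a)$ supplies a fixed number $n_s\ge n$ of observations from $P_s=P(B_k|A_k=a)$, and that all observations are independent. Put $\nu=\sum_k\rho(\{k\})$.

**Theorem 4.** *Suppose that the joint distribution is identified at $P\in\mathcal P$, as it is for generic $P$ under (1). There is a constant $\gamma>0$, depending on $P$ and the design, with the following property. For $0<\delta<1$, with probability at least $1-\delta$, every $Q\in\mathcal P$ whose likelihood is at least that of $P$ satisfies*

$$\|Q-P\|_1\le\frac{2K}{\gamma}\sqrt{\frac{2\nu}{\delta n}}.\tag{4}$$

*If the right side is less than $\min_xP(x)$, then on the same event a maximum likelihood estimate exists in $\mathcal P$, and every such estimate satisfies (4).*

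*Proof.* Let $\Phi$ be the linear map sending a table $H$ to the array with entries

$$H(x_{A_k}=a,\ x_{B_k}=b)-P(b|a)\,H(x_{A_k}=a),$$

indexed by $(k,a,b)$. By Lemma 1, its kernel is $T(P)=\mathbb RP$. Hence there is $\gamma>0$ such that $\|\Phi H\|_1\ge\gamma\|H\|_1$ whenever the entries of $H$ sum to zero. For $Q\in\mathcal P$ this gives

$$\gamma\|Q-P\|_1\le\|\Phi Q\|_1=\sum_sQ(e_s)\|Q_s-P_s\|_1\le K\max_s\|Q_s-P_s\|_1.\tag{5}$$

Let $f_s$ be the vector of observed proportions in stratum $s$. Up to a constant, the negative log-likelihood is $\Lambda(Q)=\sum_sn_s\,\mathrm{KL}(f_s\|Q_s)$. The Kullback–Leibler divergence is at most the chi-squared divergence, so $E\Lambda(P)\le\nu$. By Markov's inequality, $\Lambda(P)\le\nu/\delta$ with probability at least $1-\delta$.

On this event, suppose that $\Lambda(Q)\le\Lambda(P)$. Pinsker's inequality bounds both $\|f_s-Q_s\|_1$ and $\|f_s-P_s\|_1$ by $\sqrt{2\nu/(\delta n)}$. Now (5) gives (4). Under the last assumption, all such $Q$ lie in a compact subset of $\mathcal P$, on which the likelihood attains its maximum. ∎

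## 6 A Numerical Example

Let $y$ be a disease status with three levels, let $x$ be a binary exposure, and let $z$ be a binary age group. Table 1 contains artificial data from a case-control study $[x,z|y]$ and an age-stratified exposure survey $[x|z]$. The first study fixes the number of subjects with each status, and the second does not record the status.

**Table 1.** Artificial counts from two databases

| | $x=1,\ z=0$ | $x=0,\ z=0$ | $x=1,\ z=1$ | $x=0,\ z=1$ |
|---|---|---|---|---|
| Controls ($y=0$) | 10 | 50 | 10 | 30 |
| Mild cases ($y=1$) | 25 | 5 | 20 | 50 |
| Severe cases ($y=2$) | 5 | 15 | 70 | 10 |
| Survey, 100 per age group | 25 | 75 | 36 | 64 |

The strict test stalls at $M=\{y\}$. However, $N-1=11$, and the two partitions of the databases have costs $11$ and $9+2$. So the joint distribution is generically identifiable by Theorem 1.

Write $q_j=P(y=j)$. A distribution that reproduces the case-control proportions also reproduces the survey proportions exactly when

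$$-5q_0+17.5q_1=0,\qquad -4.4q_0-5.2q_1+41.2q_2=0.$$

With $q_0+q_1+q_2=1$, the only solution is $(0.7,\,0.2,\,0.1)$. The resulting distribution fits every observed proportion, so it is the unique maximum likelihood estimate. It is shown in Table 2.

**Table 2.** Maximum likelihood estimates of the joint probabilities

| | $x=1,\ z=0$ | $x=0,\ z=0$ | $x=1,\ z=1$ | $x=0,\ z=1$ |
|---|---|---|---|---|
| $y=0$ | 0.070 | 0.350 | 0.070 | 0.210 |
| $y=1$ | 0.050 | 0.010 | 0.040 | 0.100 |
| $y=2$ | 0.005 | 0.015 | 0.070 | 0.010 |

If $y$ had four levels, the partition into single databases would have cost $12+2=14$, while $N-1=15$. The same two studies would then identify no positive joint distribution.
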